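# Logarithmic Limits to Causal Learning for Hawkes Processes with Hidden Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichler, Dahlhaus and Dueck (2017) proposed to learn the Granger causality graph of a partially observed Hawkes process from its subprocesses. We determine how well any method can do this when the hidden components are arbitrary in number, receive no input from the observed ones and have bounded total baseline intensity. Suppose that the links have bounded support, with a longer range allowed for hidden links, and that the observed graph is acyclic with a known ordering. Then the minimax rate for the strength of a link $i\to j$, from a record of length $T$, is $R_T^{-(\ell+2)}$. Here $\ell$ is the length of the longest path of observed links, bounded away from zero, that ends at $i$. We have $R_T=(\log T/\log\log T)^2$ for hidden Poisson inputs of bounded strength, and $R_T=\log T$ for hidden networks under an exponential moment bound. The lower bounds hold even if the observed links are smooth and known up to one number. An example shows that upstream feedback can restore a polynomial rate.

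## 1. Introduction

In the model of Hawkes (1971), each event raises the intensity of later events through a matrix of link functions. Eichler, Dahlhaus and Dueck (2017) showed that the non-zero links are the edges of the Granger causality graph, established global Markov properties, and gave a consistent nonparametric estimator. They intended these tools for systems, such as neural networks, in which only a few components are recorded. There the central task is to tell a true link from the effect of a hidden common input.

Later work on this task has mostly concerned identifiability. Mogensen and Hansen (2020) describe which graphs are distinguished by their separation relations. Mogensen (2023) uses instrumental processes, and Jin and Huang (2025) use rank constraints on covariances. Jung and Lee (2026) construct spurious cross-excitation that second moments cannot detect, and prove generic local identification from third cumulants for one common signal in dimensions two and three. Qiao et al. (2026) treat related count models by generating functions. Petrillo (2026) shows that a univariate Hawkes process with a continuous non-zero link is a Cox process exactly when the link is exponential, so that self-excitation need not be identifiable at all. Davis and Kresin (2026) give a minimax lower bound for parametric Hawkes models. We know of no earlier determination of the rate at which a link can be learned when the number of hidden components is unrestricted.

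We find this rate for two classes of hidden inputs, when the observed components are acyclic with a known ordering. All link strengths are then identifiable, but they can be estimated only at a logarithmic rate. Already for two observed components, with hidden Poisson inputs of any fixed positive total intensity, detecting a link of strength $\varepsilon$ requires
$$\log T\asymp \varepsilon^{-1/4}\log(1/\varepsilon).$$
The exponent can be read off the graph: every additional observed link on the longest path leading to the cause improves the rate by exactly one factor $R_T$.

The proofs use several known ideas. Convex duality for lower bounds goes back to Le Cam and to Donoho and Liu (1991); see also Polyanskiy and Wu (2019). Its combination with polynomial approximation appears in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016), and logarithmic rates are familiar from Poisson mixtures (Hengartner, 1997). Analytic continuation between tangent discs comes from population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). The additional difficulties here are that all event times must be matched, and that changing a link also changes the response to every hidden input. We deal with both by expressing the change of a link as a differential operator of order $\ell+2$ acting on the input.

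Section 2 describes the model. The lower bound is stated in Section 3. Section 4 gives the matching upper bound and the example with feedback, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Hawkes processes with hidden components

Let $N=(N_k)_{k\in V}$, with $V$ finite, be a stationary Hawkes process with conditional intensities
$$\lambda_m(t)=\nu_m+\sum_{k\in V}\int_{(-\infty,t)}\phi_{mk}(t-s)\,dN_k(s),$$
where $\nu_m>0$ and $\phi_{mk}\ge0$. We call $a_{mk}=\int\phi_{mk}$ the *strength* of the link $k\to m$ and assume that $(a_{mk})$ has spectral radius below one. The Granger causality graph contains $k\to m$ exactly when $a_{mk}>0$.

We write $V=S\cup U$, where $S=\{1,\dots,d\}$, $d\ge2$, is observed on $[0,T]$ and $U$ is hidden. The *observed part* $(\nu,\phi)$ consists of the baselines and links within $S$. The set $U$ and the remaining parameters form the *hidden part*. Constants $B>0$, $\alpha>0$ and $\tau\ge3d$ are fixed throughout.

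**Assumption 2.1.** There is no edge from $S$ to $U$. Links within $S$ are supported in $[0,1]$, and links out of hidden components are supported in $[0,\tau]$.

We use the cluster representation of Hawkes and Oakes (1974). Immigrants of type $k$ arrive as a Poisson process of rate $\nu_k$. Each event $(k,t)$ independently produces children of type $m$ as a Poisson process with intensity $\phi_{mk}(\cdot-t)$. For the cluster of an immigrant of type $h\in U$, let $Z_h$ be the number of its hidden events, the immigrant included, plus the number of their observed children.

**Definition 2.2.**

1. $\mathcal H_1$ consists of the hidden parts with no edges within $U$, with $\sum_{h\in U}\nu_h\le B$, and with $a_{kh}\le1$ for all $k\in S$, $h\in U$.
2. $\mathcal H_2$ consists of the hidden parts with $\sum_{h\in U}\nu_h\,\mathbb E e^{\alpha Z_h}\le B$.

Neither class restricts the size of $U$. In $\mathcal H_1$ the hidden components are independent Poisson processes. The class $\mathcal H_2$ allows interaction and feedback among hidden components, as well as strong inputs that are rare. We put
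$$\rho(L)=\begin{cases}(L/\log L)^2&\text{for }\mathcal H_1,\\ L&\text{for }\mathcal H_2,\end{cases}\qquad\qquad R_T=\rho(\log T).$$
From now on $\mathcal H$ denotes either class, with the corresponding $\rho$ and $R_T$.

Keep only the observed events of each cluster, discard empty clusters, and record each remaining one by the time of its first event and its shape $\mathsf C$ relative to that time. These pairs form a Poisson process with intensity $dt\otimes\Lambda(d\mathsf C)$. The finite measure $\Lambda$, which we call the *cluster measure*, determines the law of $N_S$. We write $|\mathsf C|$ for the number of events, $n(\mathsf C)\in\mathbb N_0^d$ for the counts by type, and $\operatorname{dur}(\mathsf C)$ for the time from the first event to the last.

## 3. A lower bound for causal learning

Let $i\neq j$ be observed components and let $g$ be a probability density supported in $[0,1]$. Denote by $\phi^\theta$ the link matrix obtained from $\phi$ by replacing $\phi_{ji}$ with $\phi_{ji}+\theta g$. Paths and ancestors refer to the graph of $\phi$ on $S$.

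**Theorem 3.1.** *Fix an observed part $(\nu,\phi)$ and suppose that*

1. *$j$ is not an ancestor of $i$, and no directed cycle or loop passes through $i$ or one of its ancestors;*
2. *$g$ and all observed links into $i$ or its ancestors belong to $C^3(\mathbb R)$.*

*Let $\ell\ge0$ be the largest number of edges on a directed path ending at $i$. There are $c,C>0$ such that the following holds for all large $T$ and all*
$$0\le\theta\le c\,R_T^{-(\ell+2)}.$$
*There exist two Hawkes processes, with observed parts $(\nu,\phi)$ and $(\nu,\phi^\theta)$ and hidden parts in $\mathcal H$, for which the laws of $N_S$ on $[0,T]$ are within $C/T$ in total variation.*

*In both processes the hidden components are finitely many independent Poisson processes with Lipschitz links. For $\mathcal H_1$ the Lipschitz constants are at most one.*

If $\phi_{ji}=0$, one Granger causality graph contains $i\to j$ and the other does not. Yet the two error probabilities of any test between them sum to at least $1-C/T$. This covers every procedure based on the exact event times, including those that fit models to all subprocesses. The observed baselines, the other observed links and the shape $g$ may all be known, and cycles are allowed outside $i$ and its ancestors.

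## 4. Nonparametric estimation at the optimal rate

Fix $\nu_*\in(0,1)$. Let $\mathcal O$ be the class of observed parts with $\nu_*\le\nu_k\le1/\nu_*$, with $a_{mk}\le1$, and with $\phi_{mk}=0$ for $m\le k$. The shapes of the links are unknown and need not be smooth.

**Theorem 4.1.** *There are estimators $\hat a_{ji}\in[0,1]$ and constants $c,C>0$ with the following property for large $T$. For every process with observed part in $\mathcal O$ and hidden part in $\mathcal H$, with probability at least $1-T^{-c}$,*
$$a_{k_1k_0}\cdots a_{k_pk_{p-1}}\;|\hat a_{ji}-a_{ji}|\le C\,R_T^{-(p+2)}$$
*simultaneously for all $p\ge0$ and $k_0<\dots<k_p=i<j$. For $p=0$ the product equals one.*

The estimator is a minimum distance fit to the distribution of counts in windows of length of order $\log T$. It does not need to know which upstream links are present.

For a graph $G_0$ on $S$ whose edges all point from smaller to larger indices, let $\mathcal O(G_0)$ be the subclass of $\mathcal O$ in which every edge of $G_0$ has strength at least a fixed $a_*\in(0,1)$.

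**Corollary 4.2.**

1. *Let $i<j$, and let $\ell$ be the length of the longest directed path in $G_0$ ending at $i$. Then*
$$\inf_{\hat a}\ \sup_{\mathcal O(G_0)\times\mathcal H}\mathbb E|\hat a-a_{ji}|\asymp
\begin{cases}(\log\log T/\log T)^{2\ell+4}&\text{for }\mathcal H_1,\\ (\log T)^{-\ell-2}&\text{for }\mathcal H_2.\end{cases}$$
2. *Consider the processes in $\mathcal O\times\mathcal H$ whose non-zero observed links have strength at least $\varepsilon_T$. There are $c,C>0$ such that the graph on $S$ can be recovered with maximal error probability tending to zero if $\varepsilon_T\ge CR_T^{-2}$, whereas every procedure has maximal error probability at least $\frac12-o(1)$ if $\varepsilon_T\le cR_T^{-2}$.*

*Proof.* The upper bound in (1) is Theorem 4.1 for a longest path. For the lower bound, apply Theorem 3.1 with $\nu_k=1$, a smooth $g$, links $a_*g$ on the edges of $G_0$ and no other links. The risks of any estimator at the two processes sum to at least $\theta(1-C/T)$.

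For (2), threshold $\hat a_{ji}$ at $\varepsilon_T/2$ and use Theorem 4.1 with $p=0$. The converse is Theorem 3.1 with $\phi=0$ and $\theta=cR_T^{-2}$. ∎

### 4.1. An example with feedback

A cycle upstream of the cause produces arbitrarily long directed walks. This can remove the logarithmic barrier, so the condition on cycles in Theorem 3.1 cannot simply be dropped.

**Proposition 4.3.** *Let $d=3$ and fix $a\in(0,1)$. Consider the observed parts with $\nu_*\le\nu_k\le1/\nu_*$, with $a_{12}=a_{21}=a$ and $a_{32}=\theta\in[0,\theta_0]$, and with no other links. If $\theta_0>0$ is small enough, there are $c>0$ and an estimator with $\mathbb E|\hat\theta-\theta|=O(T^{-c})$, uniformly over these observed parts and over $\mathcal H$.*

## 5. Concluding remarks

For ordered observed components, a true link can be separated from hidden common input in either class, but the record must be exponentially long in a power of the inverse link strength. Upstream components act as instruments even though they may be confounded themselves, and each step of the longest path is worth one factor $R_T$. A polynomial rate therefore needs further assumptions on the hidden part, or further observed structure such as that of Proposition 4.3.

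The lower bound is obtained by duality and does not say how many hidden components are needed. The upper bound uses the ordering, and we make no claim about the cost of computing the estimator. Sharp rates for an unknown ordering, for cyclic graphs, and for hidden components that receive observed input are not determined here.

## Appendix A. Proofs

### A.1. The lower bound

Constants in this part may depend on $\nu,\phi,g,B,\alpha,\tau$. The link $i\to j$ lies on no cycle, so $\phi^\theta$ is subcritical. Its cluster sizes have bounded second moments for $0\le\theta\le1$.

Let $J$ consist of $i$ and its ancestors. For $k\in J$ let $\ell_k$ be the length of the longest path ending at $k$, and put $\ell_j=\ell+1$. For $k\in J\cup\{j\}$ define
$$I_k=[\ell+1-\ell_k,\ \ell+2+2\ell_k]\subset[0,\tau],\qquad \chi_k(t)=\min\{1,\operatorname{dist}(t,\mathbb R\setminus I_k)\}.$$
For every edge $k\to m$ within $J$, and for $(k,m)=(i,j)$, we have
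$$\chi_m=1\quad\text{on }I_k+[0,1].\tag{1}$$

Let $\mathcal K_2$ be the cone of vectors $\xi=(\xi_k)_{k\in S}$ of non-negative Lipschitz functions on $\mathbb R$, with $\xi_k$ supported in $I_k$ for $k\in J\cup\{j\}$ and zero otherwise. Let $\mathcal K_1$ be the convex subset with Lipschitz constants at most $\tau^{-2}$; there $\int\xi_k<1$. We regard $\xi$ as a function of $x=(k,t)$, and integrals over $x$ include the sum over $k$. With $\beta=e^\alpha-1$, set
$$(\mathcal K,W(\xi))=(\mathcal K_1,1)\ \text{ for }\mathcal H_1,\qquad(\mathcal K,W(\xi))=(\mathcal K_2,e^{\beta\|\xi\|_1})\ \text{ for }\mathcal H_2.$$
For a function $P$ on $\mathcal K$ write $\|P\|=\sup_{\mathcal K}|P|/W$.

Call a finitely supported non-negative measure $\mu$ on $\mathcal K$ *admissible* if $\int W\,d\mu\le B_0:=e^{-\alpha}B$. Each atom $\xi$ defines a hidden Poisson component with rate $\mu(\{\xi\})$ and links $\xi_k$. The resulting hidden part lies in $\mathcal H$. For $\mathcal H_2$ this holds because $Z_h-1$ is Poisson with mean $\|\xi\|_1$.

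Under $\phi^\theta$, let $\mathsf C_x$ be the cluster rooted at $x$, including $x$. Let $\mathsf C_\xi$ be the superposition of clusters rooted at the points of a Poisson process with intensity $\xi$. Clusters appearing in a sum are independent. Let $f$ be a real, shift-invariant Borel function of finite configurations with $|f|\le1$ and $f(\emptyset)=0$, and put
$$P_\theta(\xi)=\mathbb E_\theta f(\mathsf C_\xi),\qquad b_\theta=\sum_{k\in S}\nu_k\,\mathbb E_\theta f(\mathsf C_{(k,0)}).$$
The cluster measure of the process given by $(\nu,\phi^\theta)$ and $\mu$ satisfies
$$\int f\,d\Lambda_{\theta,\mu}=b_\theta+\int P_\theta\,d\mu.\tag{2}$$

The series
$$P_\theta(\xi)=e^{-\int\xi}\sum_{m\ge0}\frac1{m!}\int\xi(x_1)\cdots\xi(x_m)\,\mathbb E_\theta f(\mathsf C_{x_1}+\dots+\mathsf C_{x_m})\,dx$$
extends $P_\theta$ to an entire function of complex $\xi\in L^1$, with $|P_\theta(\xi)|\le e^{2\|\xi\|_1}$. Let $D_\zeta$ be the derivative in a fixed direction $\zeta$, and let $D^+_\zeta=D_\zeta+\int\zeta$. Differentiating the series gives, for $\xi\ge0$,
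$$D^+_{\zeta_1}\cdots D^+_{\zeta_m}P_\theta(\xi)=\int\zeta_1(x_1)\cdots\zeta_m(x_m)\,\mathbb E_\theta f(\mathsf C_\xi+\mathsf C_{x_1}+\dots+\mathsf C_{x_m})\,dx.\tag{3}$$
In particular, $|D_{\zeta_1}\cdots D_{\zeta_m}P_\theta(0)|\le\prod_q2\|\zeta_q\|_1$.

For $\eta,\xi\in\mathcal K_2$ define
$$\begin{aligned}\mathcal D_\theta(\eta,\xi)=\sum\int&\eta(x_0)\prod_{q=1}^p\phi_{k_qk_{q-1}}(t_q-t_{q-1})\;g(t_{p+1}-t_p)\\&\times\mathbb E_\theta\Big[f\Big(\mathsf C_\xi+\sum_{q=0}^{p+1}\mathsf C_{x_q}\Big)-f\Big(\mathsf C_\xi+\sum_{q=0}^{p}\mathsf C_{x_q}\Big)\Big]\,dt_0\cdots dt_{p+1}.\end{aligned}\tag{4}$$
The outer sum runs over the paths $k_0\to\dots\to k_p=i$, $0\le p\le\ell$, with $k_{p+1}=j$ and $x_q=(k_q,t_q)$. Finally, let $\eta^*_k=\nu_k\chi_k/\int\chi_k$ for $k\in J$, and $\eta^*_k=0$ otherwise.

**Lemma A.1.** *We have $\partial_\theta P_\theta(\xi)=\mathcal D_\theta(\xi,\xi)$ and $\partial_\theta b_\theta=\mathcal D_\theta(\eta^*,0)$.*

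*Proof.* A cluster rooted at type $j$ contains no event of type $i$, so its law does not depend on $\theta$. Hence $\mathsf C_\xi$ under $\phi^\theta$ arises from $\mathsf C_\xi$ under $\phi$ by adding clusters with roots of type $j$. Conditionally, these roots are Poisson with intensity $\theta\sum_tg(\cdot-t)$, where $t$ runs over the events of type $i$. We differentiate the conditional Poisson series in $\theta$. The derivative is bounded by twice the number of events of type $i$, which is integrable. Therefore
$$\partial_\theta P_\theta(\xi)=\mathbb E_\theta\sum_{(i,t)\in\mathsf C_\xi}\int g(s-t)\big[f(\mathsf C_\xi+\mathsf C_{(j,s)})-f(\mathsf C_\xi)\big]\,ds.$$

The Mecke formula states that $\mathbb E\sum_{x\in\Pi}\Psi(x,\Pi)=\int\xi(x)\,\mathbb E\Psi(x,\Pi+\delta_x)\,dx$ for a Poisson process $\Pi$ with intensity $\xi$ (Last and Penrose, 2018, Theorem 4.1). Each event of type $i$ has a unique ancestral line $x_0,\dots,x_p$. Apply the formula to the roots, marked by their clusters, then to the children of $x_0$, and so on along the line. The line receives the weight $\xi(x_0)\prod_q\phi_{k_qk_{q-1}}(t_q-t_{q-1})$, and $\mathsf C_\xi$ is replaced by $\mathsf C_\xi+\mathsf C_{x_0}+\dots+\mathsf C_{x_p}$. This gives (4).

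For $b_\theta$ the root is given, so the first application of the formula and the summand $\mathsf C_\xi$ are absent. By shift invariance, the time of the root may be averaged against $\eta^*_k/\nu_k$. ∎

**Lemma A.2.** *Let $\delta>0$ be small, $L=\log(1/\delta)$ and $R=\rho(L)$. Uniformly in $f$, $\theta\in[0,1]$ and $\xi\in\mathcal K$,*
$$\frac{|\mathcal D_\theta(\xi,\xi)|}{W(\xi)}+|\mathcal D_\theta(\eta^*,0)|\le C\,R^{\ell+2}\,(\|P_\theta\|+\delta).$$

*Proof.* Write $P=P_\theta$ and $M=\|P\|+\delta$. Each link $\varphi$ occurring in (4), including $g$, has the form $\varphi(t)=\int\hat\varphi(\omega)e^{\mathrm i\omega t}d\omega$ with
$$\int(1+|\omega|)^2|\hat\varphi(\omega)|\,d\omega<\infty.\tag{5}$$
This follows from $(1+|\omega|)^3\hat\varphi\in L^2$ and the Cauchy–Schwarz inequality.

By (1) we may insert the factors $\chi_{k_q}(t_q)$, $q\ge1$, into (4). By (3), the term of one path is then the integral of
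$$D^+_{\zeta_0}\cdots D^+_{\zeta_p}D_{\zeta_{p+1}}P(\xi)\tag{6}$$
against $\hat\phi_{k_1k_0}(\omega_1)\cdots\hat\phi_{k_pk_{p-1}}(\omega_p)\,\hat g(\omega_{p+1})\,d\omega$. Here $\zeta_q$ is carried by component $k_q$ and, with $\omega_{p+2}=0$,
$$\zeta_0(t)=\eta_{k_0}(t)e^{-\mathrm i\omega_1t},\qquad\zeta_q(t)=\chi_{k_q}(t)e^{\mathrm i(\omega_q-\omega_{q+1})t}\quad(q\ge1).$$
We bound (6) separately for the two classes.

*The class $\mathcal H_1$.* Let $Q$ be the Taylor polynomial of $P$ at $0$ of degree $n=\lceil2L/\log L\rceil$. On $\mathcal K$, the derivatives of $P-Q$ of order $m\le d$ in directions from $\mathcal K$ are bounded by
$$\sum_{r>n}\frac{(2d)^r}{(r-m)!}\le\delta.$$
In particular, $|Q|\le M$ on $\mathcal K$.

Markov's inequality states that a polynomial $u$ of degree $n$ satisfies $\max_{[0,1]}|u'|\le2n^2\max_{[0,1]}|u|$. Apply it on the segments from $\xi$ to $\zeta\in\mathcal K$ and from $\xi$ to $0$, and subtract. This gives $|D_\zeta Q(\xi)|\le4n^2M$ for all $\xi,\zeta\in\mathcal K$. Since $D_\zeta Q$ is again a polynomial, we can iterate. Hence the derivatives of $P$ of order $m\le d$ in directions from $\mathcal K$ are at most $CR^mM$ on $\mathcal K$.

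For $\eta=\xi$ or $\eta=\eta^*$, split each $\zeta_q$ into the positive and negative parts of its real and imaginary parts. Each piece is an element of $\mathcal K$ times a factor of at most $C(1+|\omega_q|)(1+|\omega_{q+1}|)$, where $\omega_0=0$. Thus (6) has modulus at most $CR^{p+2}M\prod_q(1+|\omega_q|)^2$. The claim follows from (5).

*The class $\mathcal H_2$.* If $\|\xi\|_1>2L/\beta$, then (4) gives directly $|\mathcal D_\theta(\xi,\xi)|\le C\|\xi\|_1\le C\delta W(\xi)$. So let $\|\xi\|_1\le2L/\beta$, and put $Q(\xi)=e^{-\beta\int\xi}P(\xi)$. Then $|Q|\le M$ on $\mathcal K$.

Take a real Lipschitz $\sigma_0$ with $|\sigma_0|\le\xi$, and $\sigma_1,\dots,\sigma_m\in\mathcal K$ with $\|\sigma_q\|_1\le C$ and $m\le d$. The entire function
$$\Phi(s_0,\dots,s_m)=Q\Big(\xi+s_0\sigma_0+L\sum_{q=1}^ms_q^2\sigma_q\Big)$$
is bounded by $M$ on $[-1,1]^{m+1}$ and by $e^{CL}$ on the polydisc of radius two. By Cauchy's estimates, its Taylor polynomial of degree $n=O(L)$ in each variable approximates it within $\delta$ on the cube.

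Bernstein's inequality, applied to $u(\sin t)$, gives $|u^{(r)}(0)|\le n^r\max_{[-1,1]}|u|$ for $r=1,2$ and every polynomial $u$ of degree $n$. Use it in each variable, and note that $\partial_{s_q}^2$ acts at zero as $2LD_{\sigma_q}$. We obtain
$$|D_{\sigma_1}\cdots D_{\sigma_m}Q(\xi)|\le CL^mM,\qquad|D_{\sigma_0}D_{\sigma_1}\cdots D_{\sigma_m}Q(\xi)|\le CL^{m+1}M.$$

For $\eta=\xi$, the real and imaginary parts of $\zeta_0$ are directions of the kind $\sigma_0$. Every other $\zeta_q$, and also $\zeta_0$ when $\eta=\eta^*$, splits into four directions of the kind $\sigma_1$. Moreover $D_\zeta P=e^{\beta\int\xi}(D_\zeta+\beta\int\zeta)Q$ and $|\int\zeta_q|\le CL$. Hence (6) has modulus at most $CL^{p+2}MW(\xi)$, and integration over $\omega$ finishes the proof. ∎

*Proof of Theorem 3.1.* Let $\delta=T^{-4}$, so that $R\asymp R_T$, and let $\theta\le\gamma R^{-(\ell+2)}$ with $\gamma$ small. For any $f$ put $M^*=\delta+\sup_{s\le\theta}\|P_s\|$, which is finite. Lemmas A.1 and A.2 give
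$$\|P_s-P_0\|+|b_s-b_0|\le C\gamma M^*\qquad(s\le\theta).$$
For small $\gamma$ this implies $M^*\le2(\|P_0\|+\delta)$, and therefore
$$\|P_\theta-P_0\|+|b_\theta-b_0|\le2C\gamma\,(\|P_0\|+\delta).\tag{7}$$

We claim that there are admissible $\mu_0,\mu_1$ for which $\Lambda_{\theta,\mu_1}-\Lambda_{0,\mu_0}$ has total variation norm at most $\delta$. All these measures have densities with respect to one $\sigma$-finite measure, namely counting measure on sizes and types times Lebesgue measure on the event times after the first. The differences therefore form a convex subset of an $L^1$ space.

If the claim fails, the Hahn–Banach theorem yields a Borel function $f$ with $|f|\le1$ whose integral against every such difference is at least $\delta$. Extend $f$ by shift invariance and by $f(\emptyset)=0$. Letting $\mu_0,\mu_1$ in (2) range over admissible point masses and zero, we find
$$b_\theta-b_0\ge\delta+B_0\|P_0^+\|+B_0\|P_\theta^-\|,$$
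where the superscripts denote positive and negative parts. Since $\|P_0\|\le\|P_0^+\|+\|P_\theta^-\|+\|P_\theta-P_0\|$, it follows that
$$\delta+B_0\|P_0\|\le|b_\theta-b_0|+B_0\|P_\theta-P_0\|.$$
This contradicts (7) once $2C\gamma\max(1,B_0)<\min(1,B_0)$. The claim is proved.

Write $\Lambda,\Lambda'$ for the two cluster measures. Couple the two Poisson processes of clusters so that they share the part with intensity $dt\otimes(\Lambda\wedge\Lambda')$. The expected number of events in $[0,T]$ from the unshared clusters is
$$T\int|\mathsf C|\,d|\Lambda-\Lambda'|\le T\delta^{1/2}\Big(\int|\mathsf C|^2\,d(\Lambda+\Lambda')\Big)^{1/2}\le C/T,$$
because $\mathbb E_\theta|\mathsf C_\xi|^2\le CW(\xi)$ on $\mathcal K$. This bounds the probability that the two records differ. ∎

### A.2. The upper bounds

Constants are now uniform over the class of processes considered. For $z$ in the closed unit polydisc let
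$$K(z)=\int(z^{n(\mathsf C)}-1)\,d\Lambda,\qquad F_k(z)=\mathbb E\,z^{n(\mathsf C_{(k,0)})},\qquad w_k=1-F_k.$$
The branching structure gives
$$F_k=z_k\exp\Big(-\sum_{m\in S}a_{mk}w_m\Big),\qquad K=-\nu\cdot w+H(w),\qquad H(w)=\int(e^{-u\cdot w}-1)\,\kappa(du).\tag{8}$$
Here $\kappa$ is a measure on $[0,\infty)^d$ of mass at most $B$. Indeed, given the hidden events of a cluster, their observed children have independent Poisson counts with some mean vector $u$, and $\kappa$ is the sum of the laws of $u$ weighted by $\nu_h$.

Thus $H$ is holomorphic where all $\operatorname{Re}w_k>0$, and is continuous and bounded by $2B$ on the closure of that set. For $\mathcal H_1$ the measure $\kappa$ is carried by $[0,1]^d$, so $H$ is entire and $|H(w)|\le2Be^{\|w\|_1}$.

In the classes of Theorem 4.1 and Proposition 4.3, the sizes of clusters with an observed root have a uniformly bounded exponential moment. The duration of any cluster is at most $\tau$ times its number of events, hidden ones included. By Definition 2.2 there are therefore $c,C>0$ with
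$$\int\exp\big(c|\mathsf C|+c\operatorname{dur}(\mathsf C)\big)\,d\Lambda\le C.\tag{9}$$

**Lemma A.3.** *For a class satisfying (9) there are $c>0$ and a data-dependent member of the class whose function $\hat K$ satisfies $\sup|\hat K-K|\le T^{-c}$ on the unit polydisc, with probability at least $1-T^{-c}$ for large $T$.*

*Proof.* Let $b=c_0\log T$ with $c_0$ small. For $t\in\{b,b+1\}$ let $p_t$ be the law of $N_S((0,t])$. Let $\hat p_t$ be the empirical law of the counts in $(m\sqrt T,m\sqrt T+t]$, $0\le m<\lfloor\sqrt T\rfloor$.

Clusters of duration at most $\sqrt T/2$ contribute independently to these windows. By (9), a longer cluster meets $[0,T]$ with probability $O(Te^{-c\sqrt T})$. Treating totals up to $y$ by the Cauchy–Schwarz inequality and larger totals by their first moment, we get
$$\mathbb E\|\hat p_t-p_t\|_1\le C\big(y^{d/2}T^{-1/4}+b/y+Te^{-c\sqrt T}\big).$$
With $y=T^{1/(4d)}$ this is $O(T^{-1/(5d)})$.

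Choose a countable subclass whose pairs $(p_b,p_{b+1})$ are dense, in $\ell^1\times\ell^1$, among those of the class. Select its first member that minimizes the distance to $(\hat p_b,\hat p_{b+1})$ up to $1/T$. With probability $1-O(T^{-1/(10d)})$, its pair is within $O(T^{-1/(10d)})$ of the true pair.

The generating function of $p_t$ is $e^{K_t}$, where
$$K_t(z)=\iint\big(z^{n((\mathsf C+s)\cap(0,t])}-1\big)\,ds\,\Lambda(d\mathsf C),\qquad|K_t|\le Cb,$$
and $\mathsf C+s$ is the shifted cluster. On the event above, $|e^{\hat K_t-K_t}-1|\le CT^{-1/(10d)}e^{Cb}$, which is a negative power of $T$ for small $c_0$. Since $\hat K_t-K_t$ is continuous and vanishes at $z=(1,\dots,1)$, it obeys a bound of the same order.

A cluster of duration at most $b$ contributes exactly $z^{n(\mathsf C)}-1$ to $K_{b+1}-K_b$. A longer one contributes $O(\operatorname{dur}(\mathsf C))$. By (9), $K=K_{b+1}-K_b+O(e^{-cb})$, and the same holds for $\hat K$. ∎

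In the next two lemmas we compare two processes in $\mathcal O\times\mathcal H$, the second marked by primes, such that $|K-K'|\le\delta$ on the unit polydisc. We write $\Delta_{mk}=a_{mk}-a'_{mk}$. Because of the ordering, the first equation of (8) defines an entire bijection $z\mapsto w$ of $\mathbb C^d$, with inverse
$$z_k(w)=(1-w_k)\exp\Big(\sum_{m>k}a_{mk}w_m\Big).$$

**Lemma A.4.** *As $\delta\to0$, we have $\Delta\to0$ uniformly over all such pairs.*

*Proof.* Suppose not. By compactness and Montel's theorem, along some sequence of pairs the baselines, the strengths and the functions $H,H'$ converge, and the two limiting strength matrices differ. Define $K,K'$ from the limits by (8).

For $z\in(-\infty,1)^d$, backward induction on $k$ shows that all $w_k$ and $w'_k$ are positive. So $K$ and $K'$ are real analytic on this set. They agree on $(-1,1)^d$ and hence on the whole set.

Let $i$ be the largest index for which the columns $(a_{mi})_m$ and $(a'_{mi})_m$ differ. Then $w_m=w'_m$ for $m>i$. Set $z_k=0$ for $k<i$, divide $K=K'$ by $z_i$, and let $z_i\to-\infty$. Since $H$ and $H'$ are bounded,
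$$\nu_i\exp\Big(-\sum_{m>i}a_{mi}w_m\Big)=\nu'_i\exp\Big(-\sum_{m>i}a'_{mi}w_m\Big).$$
This holds for $(w_m)_{m>i}$ in an open set, so the two columns coincide, a contradiction. ∎

**Lemma A.5.** *For $r\ge0$ let*
$$M(r)=\sum_{p\ge0}\ \sum_{k_0<\dots<k_{p+1}}a'_{k_1k_0}\cdots a'_{k_pk_{p-1}}\,|\Delta_{k_{p+1}k_p}|\,r^{p+2}.$$
*There are $\gamma,M_0>0$ such that $M(\gamma R)\le M_0$ for all small $\delta$, where $L=\log(1/\delta)$ and $R=\rho(L)$.*

*Proof.* We choose $\gamma$ and $M_0\ge1$ at the end. The other constants do not depend on them, although the required smallness of $\delta$ does. Suppose that $M(\gamma R)>M_0$ along a sequence of pairs with $\delta\to0$. Then $M(r)=M_0$ for some $r<\gamma R$, and $r\to\infty$ by Lemma A.4. Put $\Gamma=M_0+r\|\nu-\nu'\|_1$.

*Step 1: the change of variables.* Regard $w'$ as a function of $w$ through $z$, and let $y=w-w'$. By (8),
$$y_k=(1-w_k)(e^{E_k}-1),\qquad E_k=\sum_{m>k}(\Delta_{mk}w_m+a'_{mk}y_m).$$
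Define polynomials recursively by $y_k^0=-w_k\sum_{m>k}(\Delta_{mk}w_m+a'_{mk}y^0_m)$. Let $m_k\le M_0$ be the part of $M(r)$ with $k_0=k$, so that
$$m_k=r\sum_{q>k}(|\Delta_{qk}|r+a'_{qk}m_q).$$
On the polydisc $\|w\|_\infty\le4r$, backward induction on $k$ gives, for large $r$,
$$|E_k|\le Cm_k/r,\qquad|y_k|\le Cm_k,\qquad|y_k-y_k^0|\le Cm_kM_0/r.\tag{10}$$
For the last bound use
$$y_k-y_k^0=(e^{E_k}-1)-w_k(e^{E_k}-1-E_k)-w_k\sum_{m>k}a'_{mk}(y_m-y_m^0).$$

Fix $\lambda_0>0$ and a closed ball $\mathcal V\subset(0,1)^d$ of positive radius such that $v_k-\sum_{m>k}v_m\ge\lambda_0$ for all $k$ and all $v\in\mathcal V$. Consider the polynomial
$$\pi(v)=r(\nu-\nu')\cdot v+\nu'\cdot y^0(rv).$$
Each sequence $k_0<\dots<k_{p+1}$ contributes its own monomial $v_{k_0}\cdots v_{k_{p+1}}$, of degree at least two. No cancellation occurs, so the absolute values of the coefficients sum to at least $\nu_*\Gamma$. All norms on polynomials of degree at most $d$ are equivalent, and therefore
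$$\max_{\mathcal V}|\pi|\ge c_1\Gamma.\tag{11}$$

*Step 2: bounds on two tangent discs.* For $v\in\mathcal V$ let
$$\psi(s)=s(\nu-\nu')\cdot v+\nu'\cdot y(sv)+H'(sv-y(sv))-H(sv).$$
This equals $K'-K$ at $z(sv)$ whenever that point lies in the unit polydisc. Let $\mathbb D_\lambda=\{s:|s|^2\le\lambda\operatorname{Re}s\}$ be the disc with diameter $[0,\lambda]$. On $\mathbb D_{\lambda_0}$ we have
$$|z_k(sv)|^2\le\exp(|s|^2-2\lambda_0\operatorname{Re}s)\le1,$$
so $|\psi|\le\delta$ there.

The function $s\mapsto y_k(sv)$ vanishes at zero, is real on the real axis, and is bounded by $CM_0$ for $|s|\le4r$. Separating its linear term and using Cauchy's estimates, we get on $\mathbb D_{2r}$
$$|\operatorname{Re}y_k(sv)|\le CM_0\Big(\frac{\operatorname{Re}s}{r}+\frac{|s|^2}{r^2}\Big)\le\frac{3CM_0}{r}\operatorname{Re}s.$$
For large $r$, the arguments of both $H$ and $H'$ therefore have positive real parts on $\mathbb D_{2r}\setminus\{0\}$. Hence $\psi$ is continuous on $\mathbb D_{2r}$, holomorphic inside, and bounded by $C\Gamma$. By (10) we also have
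$$|\psi(r)-\pi(v)|\le4B+o(1).\tag{12}$$

*Step 3: continuation to $s=r$.* The map $s\mapsto1/s$ sends $\mathbb D_\lambda\setminus\{0\}$ to the half-plane with real part at least $1/\lambda$. Suppose that $|\psi|\le C\Gamma e^{-x}$ on $\mathbb D_\lambda$, for some $x>0$ and $\lambda\le r$. The three-lines theorem, on the strip between $1/(2r)$ and $1/\lambda$, then gives
$$|\psi(r)|\le C\Gamma e^{-x\lambda/(2r)}.\tag{13}$$
For $\mathcal H_2$ we take $\lambda=\lambda_0$ and $x=L$.

For $\mathcal H_1$ we first enlarge the small disc. Let $n=L/\log L$ and $\lambda=\min(r,c_2n)$. Here $\psi$ is entire. Schwarz's lemma and (10) give $|y_k(sv)|\le|s|$ for $|s|\le4r$, so $|\psi|\le C\Gamma e^{C\lambda}$ on the disc with centre $\lambda_0/2$ and radius $2\lambda$. Apply the three-circles theorem with this centre and radii $\lambda_0/2$, $\lambda$ and $2\lambda$. On the middle disc, which contains $\mathbb D_\lambda$, it gives
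$$|\psi|\le C\Gamma\exp\Big(C\lambda-\frac{L\log2}{\log(4\lambda/\lambda_0)}\Big)\le C\Gamma e^{-n/4},$$
provided that $c_2$ is small. We then use (13) with $x=n/4$ and recall that $R=n^2$.

Since $r<\gamma R$, in both classes $|\psi(r)|\le C\Gamma(e^{-c_3/\gamma}+o(1))$, uniformly in $v$. Combining this with (11) and (12), and dividing by $\Gamma\ge M_0$, gives
$$c_1\le4B/M_0+Ce^{-c_3/\gamma}+o(1).$$
This is false when $M_0$ is large and $\gamma$ is small. ∎

*Proof of Theorem 4.1.* Let $\hat a_{ji}$ be the strengths of the process selected in Lemma A.3. Apply Lemma A.5 with $\delta=T^{-c}$ and with the true process as the primed one. Each term of $M(\gamma R)$ is at most $M_0$, and $R\asymp R_T$. ∎

*Proof of Proposition 4.3.* By Lemma A.3 it suffices to show that $|K-K'|\le\delta$ on the unit polydisc implies $|\Delta|\le C\delta^c$, where $\Delta=\theta-\theta'$.

Set $z_3=0$ and $F=(F_1,F_2)$. By (8),
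$$z_1=F_1e^{a(1-F_2)},\qquad z_2=F_2e^{a(1-F_1)+\theta},$$
and $K=\Phi(F)$, where $\Phi(F)=-\nu\cdot w+H(w)$ at $w=(1-F_1,1-F_2,1)$. Let $\tilde\Phi$ be the corresponding function for the primed process. Both are holomorphic and locally bounded, uniformly over the class, on $\Omega_0=\{\operatorname{Re}F_1<1,\ \operatorname{Re}F_2<1\}$.

Let $\Theta_t$ be the flow of the vector field
$$X(F)=\frac{F_2}{1-a^2F_1F_2}\,(aF_1,\,1).$$
It preserves $F_1e^{-aF_2}$ and multiplies $F_2e^{-aF_1}$ by $e^t$. Hence $F'=\Theta_\Delta(F)$ near the origin. It follows that $\Psi=\tilde\Phi\circ\Theta_\Delta-\Phi$ is bounded by $\delta$ on a fixed ball about zero.

Choose $x>0$ with $ax\nu_*\ge1/\nu_*+B+1$. Let $\mathcal S$ be the circle given by $F_1=-x$ and $|F_2+1/(a^2x)|=1/2$. The set $\Omega_0\setminus\{a^2F_1F_2=1\}$ is connected, so it has a relatively compact connected open subset $\Omega$ containing $0$ and $\mathcal S$. For small $\theta_0$, the function $\Psi$ is holomorphic and uniformly bounded on $\Omega$, and there
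$$\Psi=\tilde\Phi-\Phi+\Delta\,X\cdot\nabla\tilde\Phi+O(\Delta^2).$$
The three-circles theorem, applied along a finite chain of balls in $\Omega$, gives $|\Psi|\le C\delta^c$ on $\mathcal S$.

Now integrate over $\mathcal S$ with respect to $F_2$. The term $\tilde\Phi-\Phi$ contributes zero. The residue of $X\cdot\nabla\tilde\Phi$ at the centre is
$$(a^2x)^{-2}\big(ax\,\partial_1\tilde\Phi-\partial_2\tilde\Phi\big).$$
At the centre all $w_k$ are real and at least one, so (8) gives $\partial_1\tilde\Phi\ge\nu_*$ and $\partial_2\tilde\Phi\le1/\nu_*+B$. The residue is therefore at least $(a^2x)^{-2}$. Hence $|\Delta|\le C\delta^c+C\Delta^2$, and the last term can be absorbed when $\theta_0$ is small. ∎
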